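# How Good Is the Best Minimal Sample? The Approximation Ratio of RANSAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** RANSAC fits models to minimal samples and keeps the model with the most inliers. When the inliers are noisy, none of these models need be optimal, and RANSAC is commonly said to have no approximation guarantee. We determine its guarantee for linear models with $d$ parameters. The best minimal sample always attains a fraction $1/(d+1)$ of the maximum consensus, and this fraction is tight. It remains tight if the model may be refitted by least squares on any subset of the data. If the model has an intercept, the fraction is $1/3$ in every dimension, and no larger constant is possible. Finally, when inliers are counted with a relative tolerance $\eta$, the worst-case ratio is $\min\{d,\log\log(1/\eta)\}$ up to factors polylogarithmic in $d$. The worst instances therefore need numbers with nearly exponentially many digits.

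## 1 Introduction

Many geometric estimation tasks in computer vision are posed as a search for the model that agrees with the most measurements. For linear models, the problem is the following.

**Problem 1 (MAXCON).** The input is a list $\mathcal D=\{(\mathbf a_i,b_i)\}_{i=1}^N$ of measurements in $\mathbb R^d\times\mathbb R$ and a threshold $\epsilon>0$. With residuals $r_i(\mathbf x)=|\mathbf a_i^T\mathbf x-b_i|$, maximise the consensus
$$\Psi_\epsilon(\mathbf x)=\#\{i: r_i(\mathbf x)\le\epsilon\}.$$

We assume that the $\mathbf a_i$ span $\mathbb R^d$, and write $\psi^*$ for the maximum consensus. The model has an *intercept* if the first coordinate of every $\mathbf a_i$ is $1$.

Chin, Cai and Neumann [3] showed that MAXCON is NP-hard, W[1]-hard in $d$, and APX-hard. They also showed that it is solved exactly by trying the Chebyshev fit to every subset of $d+1$ measurements. In a footnote, they set RANSAC [8] aside because it offers no approximation guarantee. Yet the candidates of RANSAC use only one measurement fewer than those of the exact algorithm. How much consensus does that one measurement cost?

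A *minimal sample* is a set $B$ of $d$ measurements with linearly independent $\mathbf a_i$. Its *hypothesis* $\mathbf x_B$ is the model that fits them exactly. Put
$$\hat\psi=\max_B\Psi_\epsilon(\mathbf x_B),\qquad \hat\psi_\eta=\max_B\Psi_{(1+\eta)\epsilon}(\mathbf x_B).$$
Thus $\hat\psi$ is what RANSAC attains with unlimited iterations. Let $\rho(d)$ and $\rho(d,\eta)$ be the suprema of $\psi^*/\hat\psi$ and $\psi^*/\hat\psi_\eta$ over all instances of dimension $d$. In both ratios, $\psi^*$ is taken at the original threshold. Logarithms are to base $2$.

### 1.1 Our results and what they imply

All of the following results are unconditional.

> The approximation ratio of RANSAC is exactly $\rho(d)=d+1$ (Sections 2 and 3.1).

⟹ RANSAC has a guarantee that is independent of $N$, of the outlier rate and of the noise distribution.

> On the worst instances, no least squares fit to any subset of the data does better (Section 3.1).

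⟹ Larger samples do not improve the ratio. Neither do least squares refits, as in locally optimised RANSAC [4], however the subsets are chosen.

> With an intercept, the ratio is at most $3$ and tends to $3$ as $d\to\infty$ (Sections 2 and 3.2).

⟹ For fitting lines, planes and hyperplanes, the loss is bounded in every dimension.

> Up to factors polylogarithmic in $d$, $\rho(d,\eta)$ equals $\min\{d,\log\log(1/\eta)\}$. Moreover, $\rho(d,\eta)=O(\log(1/\eta))$ uniformly in $d$ (Section 4).

⟹ On $L$-bit integer data, the ratio at the original threshold is $O(\log^2(2d)\log(2dL))$.

> For data in general position, the ratios $d+1$ and $3$ are approached with the textbook number of iterations, multiplied by a factor that depends only on $d$ and the desired accuracy (Section 5).

⟹ The guarantees do not require exhaustive enumeration.

### 1.2 What was known before?

Noise is a recognised weakness of minimal samples [4,18], and RANSAC is reported to fall further short of the optimum in higher dimensions [2]. Statisticians call minimal samples *elemental sets*. Hawkins [10] studied their accuracy for the least median and least trimmed squares criteria, and Mount et al. [14] bounded it in terms of the conditioning of the data.

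The worst-case guarantees that we know of all allow the residuals to grow.

- By Cramer's rule, a sample of inliers with maximum volume retains every inlier at threshold $(d+1)\epsilon$; see [9] for this principle.
- Volume sampling loses a factor $d+1$ in expected squared error [6].
- Olson [15] approximates the least median residual within a factor $2$.
- For regression under a unit norm constraint, Jubran, Cohn and Feldman [12] obtain from a small subset a model that enlarges each residual by a factor of at most $4^{d-1}$.

None of these bounds the number of inliers at the given threshold, which is the objective of MAXCON. We know of no earlier bound on $\rho(d)$ for general $d$. Our upper bounds $d+1$ and $3$ follow quickly from a classical decomposition. Most of the work lies in the matching instances and in the dependence on $\eta$.

### 1.3 Does this conflict with the hardness of MAXCON?

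No. The number of iterations is exponential in $d$, whereas the APX-hardness in [3] concerns polynomial time. For fixed $d$, other algorithms come arbitrarily close to the optimum by solving subsampled instances [1,7]. Our subject is the accuracy of the candidates that RANSAC examines.

## 2 Guarantees

The first lemma says that every model is dominated, on all measurements at once, by an average of $d+1$ hypotheses. It is a form of conformal decomposition [16], which also explains why $\ell_1$ regression has a solution that interpolates $d$ points.

**Lemma 1.** *For every $\mathbf x$ there are hypotheses $\mathbf v_0,\dots,\mathbf v_d$ and weights $\lambda_j\ge0$ summing to $1$ such that*
$$\sum_{j=0}^d\lambda_j\,r_i(\mathbf v_j)\le r_i(\mathbf x)\qquad\text{for all } i.$$

*Proof.* Choose signs $\sigma_i=\pm1$ with $\sigma_i(\mathbf a_i^T\mathbf x-b_i)\ge0$. Consider the polyhedron
$$\{\mathbf z:\sigma_i(\mathbf a_i^T\mathbf z-b_i)\ge0\text{ for all }i\}.$$
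It contains $\mathbf x$. It contains no line, because the $\mathbf a_i$ span $\mathbb R^d$. Its vertices are hypotheses.

By the theorems of Minkowski–Weyl and Carathéodory, $\mathbf x=\sum_{j=0}^d\lambda_j\mathbf v_j+\mathbf u$, where the $\mathbf v_j$ are vertices and $\sigma_i\mathbf a_i^T\mathbf u\ge0$ for all $i$. Hence $r_i(\mathbf x)=\sum_j\lambda_jr_i(\mathbf v_j)+\sigma_i\mathbf a_i^T\mathbf u$. □

Define the *tent score* $\Phi_\epsilon(\mathbf x)=\sum_i\max\{0,\,1-r_i(\mathbf x)/\epsilon\}$.

**Lemma 2.** *For every $\mathbf x$ and every $\epsilon>0$, some hypothesis $\mathbf v$ has $\Psi_\epsilon(\mathbf v)\ge\Phi_\epsilon(\mathbf x)$.*

*Proof.* The function $r\mapsto\max\{0,1-r/\epsilon\}$ is convex and nonincreasing. Lemma 1 therefore gives $\sum_j\lambda_j\Phi_\epsilon(\mathbf v_j)\ge\Phi_\epsilon(\mathbf x)$. Finally, $\Psi_\epsilon\ge\Phi_\epsilon$. □

**Theorem 1.** *For every instance of MAXCON:*

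*(a) $\hat\psi\ge\psi^*/(d+1)$;*

*(b) $\hat\psi\ge\psi^*/3$ if the model has an intercept;*

*(c) $\hat\psi_\eta\ge\psi^*\eta/(1+\eta)$ for every $\eta>0$.*

*Proof.* Let $\mathbf x^*$ be optimal.

(a) By Lemma 1, each inlier of $\mathbf x^*$ is an inlier of at least one of $\mathbf v_0,\dots,\mathbf v_d$.

(b) Shift the intercept of $\mathbf x^*$ by $-\epsilon$, $0$ and $\epsilon$. Each inlier of $\mathbf x^*$ contributes a total of exactly $1$ to the three tent scores. One score is therefore at least $\psi^*/3$, and Lemma 2 applies.

(c) Apply Lemma 2 to $\mathbf x^*$ at threshold $(1+\eta)\epsilon$. □

Part (b) also holds for hyperplane fitting with Euclidean distances. Take the vertical axis normal to the optimal hyperplane, and note that Euclidean distances never exceed vertical ones.

## 3 Tightness

### 3.1 The ratio is $d+1$, even with least squares

The instance is a weighted polynomial fitting problem. Its measurements form $d+1$ groups of alternating sign, placed at widely separated scales. The zero polynomial is consistent with all of them. We show that an interpolating polynomial is consistent with at most one group, apart from the points it interpolates.

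#### Constructing the data

Fix $d,m\ge1$, and put
$$N=(d+1)m,\qquad \theta=\frac1{m+1},\qquad Q=(m+1)(d+3)N,\qquad T=100N.$$
Index $i\in\{1,\dots,N\}$ belongs to *group* $g(i)=\lfloor(i-1)/m\rfloor\in\{0,\dots,d\}$. Define
$$\ell_i=Q^{g(i)+1},\qquad \log_Tt_i=\sum_{j\le i}\ell_j,\qquad \log_Tf_i=\sum_{j\le i}(g(j)-1+\theta)\,\ell_j .$$
These exponents are integers. The instance $\mathcal D_{d,m}$ has
$$\mathbf a_i=\frac{(-1)^{g(i)}}{f_i}\,(1,t_i,\dots,t_i^{d-1})^T,\qquad b_i=1,\qquad\epsilon=1.$$
Any $d$ of the $\mathbf a_i$ are independent. Measurement $i$ is an inlier exactly when $y_i:=\mathbf a_i^T\mathbf x$ lies in $[0,2]$. In particular, $\mathbf x=\mathbf 0$ gives $\psi^*=N$.

#### Expanding in a minimal sample

Fix a set $B$ of $d$ indices, called *nodes*. For $i\notin B$, Lagrange interpolation gives $\mathbf a_i=\sum_{p\in B}c_{ip}\mathbf a_p$, where
$$c_{ip}=(-1)^{g(i)+g(p)}\,\frac{f_p}{f_i}\prod_{q\in B\setminus\{p\}}\frac{t_i-t_q}{t_p-t_q}.\tag{1}$$
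Let $\nu(j)$ be the number of nodes smaller than $j$, and put
$$\delta(j)=g(j)-\nu(j).$$
As $j$ increases, $\delta$ rises by one on entering a new group and falls by one just after a node. Define $k_i(j)=\delta(j)$ for $j\le i$, and $k_i(j)=\delta(j)-1$ for $j>i$. Define integers $E_i(j)$ by
$$E_i(i)=0,\qquad E_i(j)-E_i(j-1)=(k_i(j)+\theta)\,\ell_j.\tag{2}$$

**Lemma 3.** *For $i\notin B$ and $p\in B$, we have $\frac12T^{E_i(p)}\le|c_{ip}|\le2T^{E_i(p)}$. If $p<i$, the sign of $c_{ip}$ is $(-1)^{\delta(i)+\delta(p)+1}$.*

*Proof.* In (1), replace each difference by the larger of its two terms. This changes $|c_{ip}|$ by a factor in $[\frac12,2]$, since $(1-1/T)^d\ge\frac12$. The product becomes a power of $T$.

If $p<i$, its exponent is $\sum_{p<j\le i}(\nu(j)-1)\ell_j$. Including $f_p/f_i$ gives
$$-\sum_{p<j\le i}(\delta(j)+\theta)\ell_j=E_i(p).$$
If $p>i$, its exponent is $-\sum_{i<j\le p}\nu(j)\ell_j$. Including $f_p/f_i$ gives
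$$\sum_{i<j\le p}(\delta(j)-1+\theta)\ell_j=E_i(p).$$

For $p<i$, the negative factors of the product come from the $\nu(i)-\nu(p)-1$ nodes between $p$ and $i$. This gives the sign. □

Exponents can be compared by looking at a single group.

**Lemma 4.** *Let $p<q$ be any indices. Then $E_i(q)\ne E_i(p)$. Moreover, $E_i(q)>E_i(p)$ if and only if*
$$\sum_{p<j\le q,\ g(j)=g(q)}k_i(j)\ \ge\ 0 .$$

*Proof.* Let the displayed sum have value $k$ and $h$ terms, so that $1\le h\le m$. By (2), these terms contribute $(k+h\theta)\ell_q$ to $E_i(q)-E_i(p)$. The contribution is at least $\theta\ell_q$ if $k\ge0$, and at most $-\theta\ell_q$ if $k\le-1$. Since $|k_i(j)|\le d+1$, the earlier groups contribute at most $N(d+2)\ell_q/Q<\theta\ell_q$ in absolute value. □

Each $i\notin B$ thus has a unique *leading node* $p\in B$, which maximises $E_i(p)$. The maximum is a nonzero integer. Call $i$ *quiet* if it is negative.

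#### Determining the signs

The next lemma is the core of the construction.

**Lemma 5.** *Let $h$ and $i$ be quiet, with $g(h)<g(i)$, and let $p^*$ be the leading node of $i$. Then $c_{ip^*}<0$.*

*Proof.* All comparisons of exponents below use Lemma 4.

*Step 1: every node $p$ with $g(p)>g(h)$ has $\delta(p)\le0$.* Within a group $\delta$ is nonincreasing, so we may assume that $p$ is the first node of its group. Then $k_h(j)=\delta(p)-1$ from the start of that group up to $p$. Since $E_h(p)<0=E_h(h)$, this value is negative.

*Step 2: no node precedes $i$ within its group, and $\delta(i)=0$.* Suppose that $p<i$ is a node in the group of $i$. By Step 1, $\delta\le-1$ on $(p,i]$. Hence $E_i(p)>E_i(i)=0$, contrary to quietness. So there is no such node, and $\delta$ is constant from the start of the group up to $i$.

If some node follows $i$, let $q$ be the first. Then $\delta(i)\le\delta(q)\le0$ by Step 1. If none does, then $\delta(i)=g(i)-d\le0$. In both cases $\nu(i)\ge g(i)\ge1$, so there is a node $p<i$. The inequality $E_i(i)>E_i(p)$ now forces $\delta(i)\ge0$.

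*Step 3: $p^*<i$.* Take nodes $p<i<q$. The sum in Lemma 4 for the pair $(p,q)$ equals the sum for the pair $(i,q)$, because any additional terms vanish by Step 2. The latter sum is negative, since $E_i(q)<E_i(i)$. Hence $E_i(q)<E_i(p)$. A node before $i$ exists by Step 2, so the leading node precedes $i$.

*Step 4: $\delta(p^*)=0$.* Suppose first that $\delta(p^*)\ge1$. If $p^*$ were the last node before $i$, then $g(i)>g(p^*)$ would give $\delta(i)\ge\delta(p^*)\ge1$, contrary to Step 2. So the next node $q$ also precedes $i$. On $(p^*,q]$ we have $\delta\ge0$, whence $E_i(q)>E_i(p^*)$, a contradiction.

Suppose instead that $\delta(p^*)\le-1$. Then $\nu(p^*)\ge1$. Let $q$ be the last node before $p^*$. On $(q,p^*]$ the function $\delta$ is nondecreasing, and hence at most $-1$. Again $E_i(q)>E_i(p^*)$, a contradiction.

By Lemma 3, the sign of $c_{ip^*}$ is $(-1)^{0+0+1}$. □

#### Counting the inliers

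Put $\eta_{d,m}=T^{-Q^{d+2}}$.

**Lemma 6.** *Suppose that $\mathbf x$ satisfies $y_p\in[\frac12,2]$ for all $p\in B$. Then its consensus is at most $m+d$, even at threshold $1+\eta_{d,m}$. Moreover, no $i\notin B$ has $y_i\in[\frac12,\frac32]$.*

*Proof.* Let $i\notin B$ have leading node $p^*$, and put $E=E_i(p^*)$. Consider $y_i=\sum_pc_{ip}y_p$. The leading term has magnitude between $T^E/4$ and $4T^E$. The other terms total at most $4dT^{E-1}\le T^E/8$. Therefore $y_i$ has the sign of $c_{ip^*}$, and
$$T^E/8\le|y_i|\le5T^E.$$
Since $E$ is a nonzero integer, the last assertion follows.

If $i$ is not quiet, then $|y_i|\ge T/8>3$, and $i$ is an outlier. Now suppose that $i$ is quiet and that an earlier group also contains a quiet index. By (2), $|E|<Q^{d+2}$. Lemma 5 then gives $y_i\le-T^E/8<-\eta_{d,m}$, and $i$ is again an outlier.

All inliers outside $B$ thus lie in the first group that contains a quiet index. □

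**Lemma 7.** *The least squares fit to any set $S$ of at least $d$ measurements satisfies the hypothesis of Lemma 6 for some $B\subseteq S$.*

*Proof.* Choose $B\subseteq S$ to maximise $|\det(\mathbf a_p)_{p\in B}|$. By Cramer's rule, $|c_{ip}|\le1$ for $i\in S\setminus B$. Since $E_i(p)$ is a nonzero integer, Lemma 3 improves this to $|c_{ip}|\le2/T$.

In the coordinates $(y_p)_{p\in B}$, the normal equations read
$$y_p-1=\sum_{i\in S\setminus B}c_{ip}(1-y_i).$$
Comparing the fit with $\mathbf x=\mathbf 0$ gives $\sum_{i\in S}(1-y_i)^2\le N$, and hence $\sum_{i\in S}|1-y_i|\le N$. Thus $|y_p-1|\le2N/T<\frac12$. □

**Theorem 2.** *The instance $\mathcal D_{d,m}$ has maximum consensus $(d+1)m$. Every least squares fit to $d$ or more of its measurements, and in particular every hypothesis, has consensus at most $m+d$. Consequently, $\rho(d)=d+1$ for every $d\ge1$.*

*Proof.* Combine Lemmas 6 and 7, let $m\to\infty$, and use Theorem 1(a). □

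### 3.2 With an intercept, the ratio tends to $3$

We join two copies of the previous instance through a common intercept.

#### Constructing the data

Let $k\ge3$. Keep only the groups $1,\dots,k$ of $\mathcal D_{k,m}$. Some polynomial of degree $k-1$ changes sign between each two consecutive groups. After scaling, its coefficient vector $\mathbf u$ satisfies $\mathbf a_i^T\mathbf u\ge1$ for all retained $i$. Choose $\xi>0$ so small that all the numbers
$$\beta_i=1-\xi(\mathbf a_i^T\mathbf u-1)$$
lie in $[0,1]$.

The new model is $(s,\mathbf x,\mathbf x')\in\mathbb R^{2k+1}$, with intercept $s$ and threshold $1$. There are three families of measurements:

- $\mathcal D^+$ has residuals $|s+\mathbf a_i^T\mathbf x-\beta_i|$, one for each retained $i$;
- $\mathcal D^-$ has residuals $|s-\mathbf a_i^T\mathbf x'+\beta_i|$, one for each retained $i$;
- $\mathcal D^0$ has $(k-2)m$ copies of the residual $|s|$.

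All $(3k-2)m$ measurements are inliers of the zero model.

#### Counting the inliers

**Lemma 8.** *Every hypothesis of this instance has consensus at most $km+2k$.*

*Proof.* Put $\mathbf z=\mathbf x+\xi\mathbf u$ and $\mathbf z'=\mathbf x'+\xi\mathbf u$. The residuals in $\mathcal D^+$ and $\mathcal D^-$ become
$$|\mathbf a_i^T\mathbf z-(1+\xi-s)|\qquad\text{and}\qquad|\mathbf a_i^T\mathbf z'-(1+\xi+s)|.$$
To determine $\mathbf z$ and $\mathbf z'$, a minimal sample needs at least $k$ measurements from each of these families. It has one further measurement.

Suppose that this one is in $\mathcal D^0$. Then $s=0$, and each of $\mathbf z,\mathbf z'$ is $1+\xi$ times a hypothesis of $\mathcal D_{k,m}$. The residuals are those of $\mathcal D_{k,m}$ multiplied by $1+\xi$. By Lemma 6, the consensus is at most $(k-2)m+2(m+k)=km+2k$.

Suppose instead that it is in $\mathcal D^+$; the case of $\mathcal D^-$ is symmetric. The $k+1$ independent equations from $\mathcal D^+$ have the unique solution $s=1+\xi$, $\mathbf z=\mathbf 0$. Hence $\mathcal D^0$ contains no inliers. Also $\mathbf z'=(2+2\xi)\mathbf x_B$, where $B$ is the sample from $\mathcal D^-$. An inlier in $\mathcal D^-$ must have $\mathbf a_i^T\mathbf x_B\in[\frac12,\frac32]$, so it belongs to $B$ by Lemma 6. The consensus is at most $km+k$. □

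**Theorem 3.** *For models with an intercept and $d=2k+1\ge7$, the worst-case ratio $\psi^*/\hat\psi$ lies between $3-2/k$ and $3$.*

*Proof.* Let $m\to\infty$ in Lemma 8, and use Theorem 1(b). □

To reach an even dimension, add a parameter that occurs in just one new measurement. This adds one to both $\psi^*$ and $\hat\psi$.

## 4 Dependence on precision

The numbers in $\mathcal D_{d,m}$ are doubly exponential in $d$. This section shows that such growth is essentially unavoidable. Throughout, $0<\eta\le\frac14$ and $\Lambda=\log\log(1/\eta)$.

#### Normalising the data

Translate an optimal model to $\mathbf 0$ and scale so that $\epsilon=1$. The inliers then have $|b_i|\le1$. If half of them have $b_i=0$, Lemma 2 already gives $\hat\psi\ge\psi^*/2$.

Otherwise, keep only the inliers with $b_i\ne0$ and divide each by $b_i$. This can only enlarge residuals. If the retained $\mathbf a_i$ span a proper subspace, work in that subspace. A minimal sample there extends to one of the whole instance, without changing the retained residuals.

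For upper bounds we may therefore assume, at the cost of a factor $2$, that there are $n$ measurements, all with $b_i=1$, and that $\epsilon=1$. We seek a hypothesis for which many of the values $y_i=\mathbf a_i^T\mathbf x$ lie in $[-\eta,2+\eta]$.

**Lemma 9.** *If some model has $0<u\le|y_i|\le v$ for $n'$ measurements, then $\hat\psi\ge n'/(4+4\log(v/u))$.*

*Proof.* At least $n'/(2+2\log(v/u))$ of these values share a sign and a dyadic interval. A scalar multiple of the model moves them into $[\frac12,1]$. Each then contributes at least $\frac12$ to the tent score, and Lemma 2 applies. □

**Lemma 10.** *$\hat\psi_\eta=\Omega(n/\log(1/\eta))$.*

*Proof.* By Theorem 1(c) with tolerance $1$, some hypothesis has $|y_i|\le3$ for at least $n/2$ measurements. If half of these have $|y_i|\le\eta$, they are inliers at threshold $1+\eta$. Otherwise, apply Lemma 9 with $u=\eta$ and $v=3$. □

#### Isolating coordinates

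For the doubly logarithmic bound, take a minimal sample of maximum volume. Change coordinates so that its vectors are the unit vectors. By Cramer's rule, every $\mu_i:=\max_j|a_{ij}|$ is at most $1$.

Fix $K\ge6d$. An entry $a_{ij}$ lies in *band* $q$ if $K^{-q-1}<|a_{ij}|\le K^{-q}$. Given $q$ and a set $J$ of coordinates, call measurement $i$ *isolated at* $j\in J$ if

- $\mu_i\le K^{-2}$,
- $a_{ij}$ lies in band $q$, and
- $|a_{ij'}|\le K^{-q-3}$ for every other $j'\in J$.

**Lemma 11.** *For any such $K$, $q$ and $J$, some hypothesis has at least half of the isolated measurements as inliers.*

*Proof.* Let $J'$ be the set of coordinates at which some measurement is isolated. For each $j\in J'$, retain the measurements isolated at $j$ whose entry $a_{ij}$ has the majority sign. Among them, choose a pivot $p_j$ with the largest $|a_{ij}|$.

Form a sample from the pivots and the unit vectors with $j\notin J'$. The pivots give a strictly diagonally dominant matrix on $J'$, so this is a minimal sample. Its hypothesis has $x_j=1$ for $j\notin J'$.

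Put $X=K^{-q-1}\max_{j\in J'}|x_j|$ and $\omega=d/K^2\le1/(6K)$. Every $i$ isolated at $j$ satisfies
$$|y_i-a_{ij}x_j|\le\omega X+\omega.\tag{3}$$
Apply (3) to the pivot of a coordinate that attains $X$. This gives $X\le1+\omega X+\omega$, so $X\le2$. The right side of (3) is therefore at most $1/(2K)$. In particular, $a_{p_jj}x_j\in[\frac12,\frac32]$.

A retained measurement has $a_{ij}/a_{p_jj}\in[1/K,1]$, and so $a_{ij}x_j\in[\frac1{2K},\frac32]$. By (3), $y_i\in[0,2]$. □

We choose $J$ at random, as in the logarithmic approximation for unique coverage [5].

**Lemma 12.** *$\hat\psi_\eta=\Omega\big(n/(\Lambda\log^2(2d))\big)$.*

*Proof.* One of the following three types accounts for at least $n/3$ measurements.

*Type 1: $\mu_i\le\eta/d$.* The hypothesis $(1,\dots,1)^T$ has $|y_i|\le\eta$ on all of them.

*Type 2: $\mu_i>(6d)^{-2}$.* For a uniformly random sign vector $\mathbf x$, we have $\mu_i\le|y_i|\le d$ with probability at least $\frac12$. Lemma 9 gives $\hat\psi=\Omega(n/\log(2d))$.

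*Type 3: $\eta/d<\mu_i\le(6d)^{-2}$.* We assign a triple $(K,q,s)$ to each such $i$.

Choose $K=(6d)^{2^h}$, with an integer $h\ge0$, so that $K^{-4}<\mu_i\le K^{-2}$. Then $K^2<d/\eta$, so $K<1/\eta$ and $h<\Lambda$.

Let $n_q$ be the number of entries of $\mathbf a_i$ in band $q$. Only bands $q\ge2$ occur, and $n_2+n_3\ge1$. Choose $q$ to maximise $n_q2^{-q}$. The maximum is at least $\frac18$, so $2^q\le8d$. Maximality also gives
$$M:=n_2+\dots+n_{q+2}\le8n_q.$$
Choose the integer $s$ with $2M\le2^s<4M$, and note that $M\le d$.

Put each coordinate into $J$ independently with probability $2^{-s}$. Then $i$ is isolated with probability
$$n_q\,2^{-s}(1-2^{-s})^{M-1}\ \ge\ \frac M8\cdot\frac1{4M}\cdot\frac12=\frac1{64}.$$
There are $O(\Lambda\log^2(2d))$ possible triples. Take the most common one. Some $J$ isolates at least $1/64$ of its measurements, and Lemma 11 finishes the proof. □

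#### Combining the bounds

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$ and $0<\eta\le\frac14$,*
$$c\,\min\Big\{d,\ \frac{\Lambda}{\log(2\Lambda)}\Big\}\ \le\ \rho(d,\eta)\ \le\ C\,\min\Big\{d,\ \Lambda\log^2(2d),\ \log\frac1\eta\Big\}.$$

*Proof.* The upper bounds are Theorem 1(a) and Lemmas 12 and 10.

For the lower bound, note that $\log\log(1/\eta_{k,k})=O(k\log(2k))$. If no $k\ge1$ has $\eta\le\eta_{k,k}$, then $\Lambda$ is bounded and the trivial bound $\rho(d,\eta)\ge1$ suffices. Otherwise, take the largest $k\le d$ with $\eta\le\eta_{k,k}$. It satisfies $k=\Omega(\min\{d,\Lambda/\log(2\Lambda)\})$.

Repeat each measurement of $\mathcal D_{k,k}$ $d$ times. Add $d-k$ new parameters, each with a single measurement whose residual is $|x_j|$. Then $\psi^*\ge k(k+1)d$, whereas Lemma 6 gives $\hat\psi_\eta\le2kd+d$. The ratio is at least $(k+1)/3$. □

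**Corollary 1.** *If $\epsilon$ and all entries of the data are integers of absolute value less than $2^L$, then*
$$\psi^*/\hat\psi=O\big(\log^2(2d)\log(2dL)\big).$$
*Hence a ratio of $\Omega(d)$ requires $L\ge2^{\Omega(d/\log^2d)}$ for large $d$. It is attained with $L=2^{O(d\log(2d))}$.*

*Proof.* Every residual of a hypothesis is a fraction with denominator at most $d!\,2^{dL}$. Hence $\hat\psi_\eta=\hat\psi$ for $\eta=2^{-(d+1)L}/d!$, and Theorem 4 applies. For the last assertion, clear the denominators in $\mathcal D_{d,d}$. □

## 5 Number of iterations

The probability that a uniformly random $d$-subset lies within a given maximum consensus set is
$$P=\binom{\psi^*}{d}\Big/\binom Nd.$$
The textbook stopping rule runs on the order of $1/P$ iterations [8,17]. We show that the proportion of these subsets that nearly meet our guarantee is bounded below, independently of $N$ and $\psi^*$. The argument is the union bound used for sample compression [13].

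Let $\gamma=1/(d+1)$, or let $\gamma=1/3$ if the model has an intercept. For $0<\alpha<1$, put $\kappa=1/(\gamma\alpha^2)$.

**Theorem 5.** *Suppose that any $d$ of the $\mathbf a_i$ are independent. One iteration of RANSAC attains consensus at least $(1-\alpha)\gamma\psi^*$ with probability at least $P/(C\kappa\log(2\kappa))^d$, where $C$ is an absolute constant.*

*Proof.* Let $I$ be a maximum consensus set. Call a $d$-subset of $I$ *good* if its hypothesis has at least $(1-\alpha)\gamma|I|$ inliers in $I$. Put $M=\lceil C'd\kappa\log(2\kappa)\rceil$. For a large absolute constant $C'$,
$$d\le\frac{\alpha\gamma M}2\qquad\text{and}\qquad\binom Md\,e^{-M/(8\kappa)}\le\frac12 .$$
Since $\binom Md\le(eM/d)^d$, it suffices to show that a fraction at least $1/\big(2\binom Md\big)$ of the $d$-subsets of $I$ are good. If $|I|\le M$, this follows from Theorem 1 applied to $I$.

Otherwise, draw a uniformly random $M$-subset $S$ of $I$. Condition on $S$ containing a given subset $B$ that is not good. The number of inliers of $\mathbf x_B$ in $S\setminus B$ then has mean at most $(1-\alpha)\gamma M$. For $\mathbf x_B$ to have $\gamma M$ inliers in $S$, this number must reach $(1-\alpha/2)\gamma M$. Chernoff's bound, which remains valid without replacement [11], limits the probability of this to
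$$e^{-\alpha^2\gamma M/8}=e^{-M/(8\kappa)}.$$

By the union bound, with probability at least $\frac12$, every $d$-subset of $S$ whose hypothesis has at least $\gamma M$ inliers in $S$ is good. Theorem 1, applied to $S$, says that such a subset always exists. The expected number of good subsets of $S$ is therefore at least $\frac12$, as required. □

For a model with an intercept and a fixed $\alpha$, the overhead over the textbook rule is thus $2^{O(d)}$.

## 6 Conclusions and future work

Replacing Chebyshev fits to $d+1$ measurements by exact fits to $d$ measurements costs a factor of exactly $d+1$ in the worst case, and least squares refitting does not recover it. An intercept reduces the factor to at most $3$, and bounded precision reduces it to a polylogarithm.

Three questions remain open.

1. Our bounds on $\sup_d\rho(d,\eta)$ are $\Omega(\Lambda/\log(2\Lambda))$ and $O(\log(1/\eta))$. Can the factor $\log^2(2d)$ in Theorem 4 be removed?
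2. The constant $3$ is shown to be tight only as $d\to\infty$. What are the exact ratios for lines and planes?
3. Lemma 1 relies on scalar linear residuals. What replaces it for the vector-valued residuals of homography and pose estimation?
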